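# NOISE-FREE OPTIMIZATION USING POSTERIOR SAMPLING IS WITHIN POLYLOGARITHMIC FACTORS OF OPTIMAL FOR EVERY GAUSSIAN PRIOR ON A FINITE SET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gaussian process-based search draws solutions at random according to their probabilities of improvement, in the hope of balancing exploitation and exploration without planning ahead. We ask how such a search compares with the best possible policy. We consider $N$ solutions, noise-free evaluations, and a known Gaussian prior with arbitrary mean and covariance. The original sampling distribution can need order $\sqrt N$ evaluations when one is enough, so we replace it by Thompson sampling conditioned on improvement. We prove that the expected number of evaluations needed to reach the optimum is then at most $C(\log N)^8$ times that of the best policy, where $C$ is an absolute constant. With polylogarithmic overhead, and in polylogarithmically many batches, the search also nearly matches the failure probability of competitors that may take arbitrary adaptive linear measurements. A version for the expected optimality gap loses one logarithmic factor in the gap and extends to continuous domains by discretization.

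## 1 INTRODUCTION

The sampling distribution of a random search algorithm decides how much effort goes to exploitation and how much to exploration. Sun et al. (2011, 2014) proposed to leave this decision to a Gaussian process. Their Gaussian Process-based Search (GPS) algorithm draws a batch of solutions in each iteration, with weights proportional to the probability of beating the incumbent. They established global convergence and argued that such a distribution finds the balance by itself.

Under a Gaussian prior, the right balance has an exact meaning, since one can minimize the expected number of evaluations needed to reach the optimum. The best policy solves a dynamic program, and it may evaluate solutions known to be poor just for what they reveal about others. A rule that samples only promising solutions makes no such plans. The question is how much it loses.

Most existing theory gives convergence rates for particular classes of covariance functions. Examples are Wang et al. (2025) for a continuous version of GPS, Bull (2011) for expected improvement, Grill et al. (2018) for Brownian motion, and Takeno and Iwazaki (2026) and Wang et al. (2026) for Thompson sampling. The bounds of Srinivas et al. (2010) and Russo and Van Roy (2016) allow general priors, but they involve information quantities that can be large even when the problem is easy.

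Direct comparisons with the best policy are more limited. Frazier et al. (2009) give an additive suboptimality bound for the knowledge gradient. Multiplicative guarantees are known in special cases such as two independent arms (Guha and Munagala 2014), under adaptive submodularity (Golovin and Krause 2011), and for priors given as a list of scenarios (Chawla et al. 2023). To our knowledge, no polylogarithmic guarantee was known for a polynomial-time rule under general Gaussian priors.

In this paper we prove such a guarantee for noise-free evaluations and a known Gaussian prior on $N$ solutions. We sample each solution in proportion to the probability that it beats the incumbent *and* is optimal. This is the rule of Thompson (1933) conditioned on improvement, a close relative of top-two sampling (Russo 2020) and parallel Thompson sampling (Kandasamy et al. 2018). Our contribution is its analysis.

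- The expected time to reach the optimum is at most $C(\log N)^8$ times that of any policy (Corollary 1). No smoothness, stationarity or condition number enters.
- With polylogarithmic overhead, the search succeeds on nearly every objective on which a given competitor succeeds (Theorem 1). The competitor may be fully sequential and may observe arbitrary linear functionals. The search uses only function values, in polylogarithmically many batches.
- A mixture of such distributions matches the best expected optimality gap up to one logarithmic factor and small additive terms, also on discretized continuous domains (Theorem 2).

The original GPS distribution, expected improvement and upper confidence bounds can all lose a power of $N$. Our guarantees fail for general non-Gaussian priors and for noisy observations. They count evaluations, while the computing time per draw is polynomial in $N$. We have not optimized the exponents or constants.

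Section 2 states the problem and the idea of the analysis. Section 3 constructs the sampling distribution and proves the two main inequalities. Section 4 contains the algorithm and the theorems, and Section 5 contains the counterexamples.

## 2 THE DESIRED PROPERTY OF A SAMPLING DISTRIBUTION

We consider the problem
$$\max_{x\in\Theta} g(x). \tag{1}$$

**Assumption 1** The set $\Theta$ has $N\ge2$ elements. The vector $(g(x))_{x\in\Theta}$ is Gaussian with known mean and known, possibly singular, covariance. Evaluations of $g$ are exact.

Let $g^*$ be the maximum and $x^*$ the maximizer, with ties broken in a fixed order. Logarithms are natural unless a base is shown, and $C$ denotes absolute constants.

### 2.1 Competitors and Kriging Variances

We want a search that keeps up with every competitor of the following kind. Let $\xi$ be any Gaussian process with continuous paths on a separable metric space that has the variables $g(x)$, $x\in\Theta$, among its coordinates. Its other coordinates may be linear combinations of these variables, derivatives, or outputs of a related model.

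A *$k$-step competitor* observes $k$ coordinates of $\xi$. It chooses each one as a measurable function of its earlier observations and an independent random seed. Its last observation is $g(\hat x)$, where $\hat x\in\Theta$ is its answer. The competitor and our search face the same $g$ and use independent random numbers.

Regard $u_x=g(x)-E[g(x)]$ as a vector in $L^2$. For $S\subseteq\Theta$ and a finite-dimensional subspace $A$ of $L^2$, put
$$v(x\mid S,A)=\operatorname{dist}^2\big(u_x,\ \operatorname{span}\{u_y:y\in S\}+A\big),\qquad v(x\mid S)=v(x\mid S,\{0\}).$$
The *subspace of a competitor* is the span of the centered coordinates that it chooses. It is random and has dimension at most $k$.

We use the standard fact that, given adaptively chosen observations, $\xi$ is Gaussian with the kriging mean and covariance computed as if the choices had been fixed in advance. In particular, $v(x\mid S,A)$ is the posterior variance of $g(x)$ given the evaluations on $S$ and the observations of a competitor with subspace $A$.

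### 2.2 Idea of the Analysis

Give each solution a weight equal to its posterior probability of being the optimum that is still missing. The proof combines three facts.

- A competitor cannot find the missing optimum unless its observations noticeably reduce the variance of a set of solutions with substantial weight.
- Random draws according to the weights reduce most of these variances about as well as any $k$ observations do, once their number exceeds $k$ by a polylogarithmic factor.
- The variances cannot keep falling while the weights stay the same. Changes in the weights use up entropy, of which there is at most $\log N$.

So after a limited number of draws, the competitor has almost nothing left to find.

## 3 A POSTERIOR SAMPLING DISTRIBUTION

In Sections 3.1 and 3.2 we fix a search history, and all probabilities are conditional on it. Let $S$ be the evaluated set and $M$ the best observed value, with $M=-\infty$ if $S$ is empty. Let $\mu(x)$ and $\sigma^2(x)=v(x\mid S)$ be the posterior mean and variance.

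### 3.1 Constructing and Sampling the Distribution

For a tolerance $\Delta\ge0$, define
$$\beta(x)=\Pr\{x^*=x,\ g^*>M+\Delta\},\qquad Z=\sum_{x\in\Theta}\beta(x),\qquad \pi(x)=\frac{\beta(x)}{Z}. \tag{2}$$
We set $\pi\equiv0$ if $Z=0$, and write $\beta(D)=\sum_{x\in D}\beta(x)$.

The kriging-based distribution of Sun et al. (2011) is instead proportional to $\Pr\{g(x)>M\}$. It serves as a proposal for $\pi$ through the union-sampling device of Karp et al. (1989). Adler et al. (2012) use the same change of measure for Gaussian excursions.

**Generating a solution from $\pi$**

**Step 1.** Draw $x$ with probability proportional to $\Pr\{g(x)>M+\Delta\}$.

**Step 2.** Draw a vector $Y$ from the posterior law of $g$, conditioned on $Y(x)>M+\Delta$.

**Step 3.** Let $n(Y)$ be the number of coordinates of $Y$ above $M+\Delta$. With probability $1/n(Y)$, return the maximizer of $Y$. Otherwise start again.

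**Proposition 1** If $Z>0$, the returned solution has law $\pi$, and the expected number of trials is at most $N$.

*Proof.* The law of $Y$ has density $n(\cdot)/E[n(g)]$ with respect to the posterior. An accepted $Y$ therefore has the posterior law conditioned on $n\ge1$. The acceptance probability is $Z/E[n(g)]\ge1/N$. ∎

### 3.2 What a Competitor Must Learn

We first need a relative form of Gaussian anti-concentration. The proof follows the argument of Nazarov (2003).

**Lemma 1** Let $(W_x)$ be a Gaussian vector with at most $N$ coordinates, unit variances and arbitrary means. For $a,w>0$,
$$\Pr\{0\le \max_xW_x\le w\}\le w\Big[(a+1)\Pr\{\max_xW_x>0\}+Ne^{-a^2/2}\Big].$$

*Proof.* Among coordinates with correlation one, keep only one with the largest mean. This leaves the maximum unchanged, and all remaining correlations satisfy $\rho_{xy}<1$. Let $m_x=E[W_x]$, and let $\phi$ and $\bar\Phi$ be the standard normal density and tail. The event
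$$B_x(t)=\{W_y-\rho_{xy}(W_x-t)\le t\ \text{ for all }y\ne x\}$$
is independent of $W_x$. Conditioning on the value of the maximal coordinate gives
$$\Pr\{0\le\max_x W_x\le w\}\le\int_0^w\sum_x\phi(t-m_x)\Pr\{B_x(t)\}\,dt .$$

On $B_x(t)\cap\{W_x>t\}$ we have $W_y\le t+\rho_{xy}(W_x-t)<W_x$ for all $y\neq x$. These events are therefore disjoint for different $x$, and
$$\sum_x\bar\Phi(t-m_x)\Pr\{B_x(t)\}\le\Pr\{\max_xW_x>t\}.$$
The Mills ratio bound gives $\phi(z)\le(a+1)\bar\Phi(z)$ for $z\le a$, while $\phi(z)\le e^{-a^2/2}$ for $z>a$. Substituting these bounds into the integral proves the lemma. ∎

For $\theta\in(0,1)$ and $a\ge1$, put
$$\tau=e^{-a^2/2},\qquad \eta=\frac{\theta^2}{36a^4}. \tag{3}$$

**Proposition 2** Consider a competitor with subspace $A$ and answer $\hat x$. Define
$$I=\{x: v(x\mid S,A)<(1-2\eta)\sigma^2(x)\},\qquad \Theta^\circ=\{x:2a\sigma(x)\le\Delta\}.$$
For $0<\lambda<1$ and $0\le\Delta'\le\sqrt{2\eta}\,\Delta$,
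$$\Pr\{g^*>M+\Delta,\ g(\hat x)\ge g^*-\Delta'\}\le\lambda Z+\frac{E[\beta(I)]+\beta(\Theta^\circ)+2\theta Z+4N\tau}{\lambda}.$$

The proof resamples the part of $g$ that the competitor has seen. This is a Gaussian analogue of the resampling of queried coordinates in O'Donnell et al. (2005).

*Proof.* Put $w=2a\sqrt{2\eta}$, so that $w(a+1)\le\theta$ and $w\le1$. Let $\mathcal H$ be the competitor's history, including its seed, and let $\mu'$ be the mean of $g$ given $\mathcal H$. Let $\Gamma$ and $\Gamma'$ be the covariance matrices of $g$ before and after conditioning on $\mathcal H$. Given $\mathcal H$ and $g$, draw $B$ from $\mathcal N(0,\Gamma-\Gamma')$ and set
$$\tilde g=\mu+(g-\mu')+B .$$
Given $\mathcal H$, the vector $\tilde g$ has law $\mathcal N(\mu,\Gamma)$. Hence $\tilde g$ has the same law as $g$ and is independent of $\mathcal H$. Denote its maximum and maximizer by $\tilde g^*$ and $\tilde x$.

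Let $U=\{x\notin I:\sigma(x)>0\}$, which is determined by $\mathcal H$. Put $V_x=\sigma^2(x)-v(x\mid S,A)$, so that $V_x\le2\eta\sigma^2(x)$ on $U$. The conditional variance of $B(x)$ is $V_x$, and thus
$$\Pr\{x\in U,\ B(x)>w\sigma(x)/2\}\le\tau .$$

The difference $\mu(x)-\mu'(x)$ is a sum of conditionally centered Gaussian increments, whose predictable variances add up to $V_x$. So $\exp\{\zeta(\mu(x)-\mu'(x))-\zeta^2V_x/2\}$ has mean one for every real $\zeta$. Markov's inequality with $\zeta=a/(\sqrt{2\eta}\,\sigma(x))$ gives
$$\Pr\{x\in U,\ \mu(x)-\mu'(x)>w\sigma(x)/2\}\le\tau .$$
Outside an event of probability at most $2N\tau$, we therefore have
$$\tilde g(x)\le g(x)+w\sigma(x)\quad\text{for all }x\in U. \tag{4}$$

Let $c$ be the smallest $t\ge M+\Delta$ with $\Pr\{g^*\le t\}\ge\lambda$. By independence, and because $g^*$ and $\tilde g^*$ have the same law,
$$\lambda\Pr\{g(\hat x)>c\}\le\Pr\{g(\hat x)>c\ge\tilde g^*\}\le\Pr\{g^*>c\ge\tilde g^*\}=\Pr\{\tilde g^*>c\ge g^*\}.$$
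On the last event $\tilde g(\tilde x)\ne g(\tilde x)$, so $\sigma(\tilde x)>0$ almost surely. There are two cases.

- The case $\tilde x\in I$ has probability at most $E[\beta(I)]$, since $\tilde g$ is independent of $I$.
- If $\tilde x\in U$ and (4) holds, then $\max_{x\in U}(\tilde g(x)-c)/\sigma(x)$ lies in $[0,w]$. By Lemma 1, applied conditionally on $\mathcal H$, this has probability at most $\theta Z+N\tau$.

Hence
$$\lambda\Pr\{g(\hat x)>c\}\le E[\beta(I)]+\theta Z+3N\tau. \tag{5}$$

It remains to consider the event of the proposition when $g(\hat x)\le c$. Then $M+\Delta<g^*\le c+\Delta'$, and one of the following holds.

- We have $g^*<c$. This is impossible if $c=M+\Delta$. Otherwise its probability is at most $\lambda-(1-Z)\le\lambda Z$.
- We have $x^*\in\Theta^\circ$. This has probability at most $\beta(\Theta^\circ)$.
- We have $g^*\ge c$ and $x^*\notin\Theta^\circ$. Since $\Delta'\le w\sigma(x)$ outside $\Theta^\circ$, the quantity $\max_{x\notin\Theta^\circ}(g(x)-c)/\sigma(x)$ lies in $[0,w]$. By Lemma 1 this has probability at most $\theta Z+N\tau$.

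Adding these bounds to the bound on $\Pr\{g(\hat x)>c\}$ from (5) completes the proof. ∎

### 3.3 What Random Samples Learn

We next compare evaluations with an arbitrary subspace. Comparisons of this type appear in the theory of reduced bases (Binev et al. 2011). The leave-one-out symmetry used below also appears in column subset selection (Chierichetti et al. 2017).

**Proposition 3** Let $S\subseteq\Theta$, let $A$ have dimension at most $k$, and let $\eta,\gamma\in(0,1)$. For a list $B$ of solutions, put
$$D(B)=\{x:(1-\eta)\,v(x\mid S\cup B)>v(x\mid S,A)\}.$$
Every list $X$ of $b$ solutions, with repetitions allowed, has a sublist $B$ of length at most $2k/(\eta\gamma)$ such that at most $\gamma b$ entries of $X$ lie in $D(B)$. Moreover, $D(X)\subseteq D(B)$.

*Proof.* Call an entry of a list *exposed* if it lies in $D(B')$, where $B'$ consists of all the other entries. We claim that no list has more than $2k/\eta$ exposed entries.

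Let $x_1,\dots,x_n$ be the exposed entries. Project $u_{x_i}$ orthogonally off the span of the vectors of $S$ and of the other entries. Write the result as $d_ie_i$ with $\|e_i\|=1$, where $d_i>0$ because $x_i$ is exposed. Then $\langle e_i,u_{x_j}/d_j\rangle$ equals one if $i=j$ and zero otherwise. Exposure also gives
$$u_{x_j}/d_j=p_j+r_j,\qquad p_j\in\operatorname{span}\{u_y:y\in S\}+A,\qquad\|r_j\|^2\le1-\eta .$$

Each $e_i$ is orthogonal to the vectors of $S$, so the matrix $(\langle e_i,p_j\rangle)$ has rank at most $k$. Hence $G=(\langle e_i,r_j\rangle)$ acts as the identity on a subspace of dimension at least $n-k$, and its nuclear norm is at least $n-k$. The nuclear norm of a product is at most the product of the Frobenius norms. Therefore
$$n-k\le\Big(\sum_i\|e_i\|^2\Big)^{1/2}\Big(\sum_j\|r_j\|^2\Big)^{1/2}\le n(1-\eta/2),$$
which proves the claim.

Let $m=\lfloor2k/(\eta\gamma)\rfloor$. No entry of $B$ lies in $D(B)$, so if $b\le m$ we take $B=X$. Otherwise choose $m$ positions of $X$ at random to form $B$, and choose one further position at random. By symmetry and the claim, the further entry lies in $D(B)$ with probability at most $2k/(\eta(m+1))\le\gamma$. Some choice of $B$ thus has the required property. The inclusion holds because additional evaluations cannot increase a variance. ∎

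The last tool is a sequential form of the sample compression bound (Floyd and Warmuth 1995).

**Lemma 2** Let $x_1,\dots,x_b$ be random solutions, and let $p_t$ be the law of $x_t$ given a $\sigma$-field $\mathcal G$ and the earlier draws. Let $\mathcal D$ be a $\mathcal G$-measurable family of at most $e^{\gamma b}$ subsets of $\Theta$. Suppose that a random set $D$ is always contained in some member of $\mathcal D$ that contains at most $\gamma b$ of the draws. Then
$$E\Big[\frac1b\sum_{t=1}^bp_t(D)\ \Big|\ \mathcal G\Big]\le4\gamma .$$

*Proof.* For $D'\in\mathcal D$, let $Y(D')=\sum_t\big(p_t(D')/2-\mathbf 1\{x_t\in D'\}\big)$. Since $1-(1-e^{-1})p\le e^{-p/2}$, we have $E[e^{Y(D')}\mid\mathcal G]\le1$. Jensen's inequality gives $E[\max_{D'}Y(D')\mid\mathcal G]\le\log|\mathcal D|\le\gamma b$. Finally, $\sum_tp_t(D)\le2\max_{D'}Y(D')+2\gamma b$. ∎

## 4 THE SEARCH ALGORITHM AND ITS GUARANTEES

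### 4.1 Algorithm for Deterministic Discrete Problems

**Posterior Sampling Search**

**Step 0.** Choose a batch size $s\ge1$ and a tolerance $\Delta\ge0$. Set $i=0$, $S_0=\emptyset$ and $M_0=-\infty$.

**Step 1.** Define $\beta_i$, $Z_i$ and $\pi_i$ by (2), given the history $\mathcal F_i$ of the first $i$ iterations. Choose a distribution $q_i$ that satisfies Condition 1.

**Step 2.** Using fresh random numbers, draw $s$ solutions independently from $q_i$ and evaluate them. Add them to $S_i$ to form $S_{i+1}$, and let $M_{i+1}=\max_{x\in S_{i+1}}g(x)$. Increase $i$ by one and return to Step 1.

**Condition 1** Each $q_i$ is determined by $\mathcal F_i$, and $q_i\ge\omega\pi_i$ for a constant $\omega\in(0,1]$.

The *basic version* takes $q_i=\pi_i$ whenever $Z_i>0$, so that $\omega=1$.

**Theorem 1** Suppose that Assumption 1 and Condition 1 hold. Let $\varepsilon,\delta\in(0,1/2]$ and $L=\log(N/(\varepsilon\delta))$. There is an absolute constant $C$ such that, if
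$$r\ge\frac{CL^5}{\varepsilon^8}\Big(1+\frac{kL^3}{s\,\omega^2\varepsilon^8}\Big)\qquad\text{and}\qquad\Delta'=\frac{\varepsilon^2\Delta}{CL},$$
then every $k$-step competitor satisfies
$$\Pr\{g^*-M_r>\Delta,\ \ g^*-g(\hat x)\le\Delta'\}\le\varepsilon\Pr\{g^*-g(\hat x)>\Delta'\}+\delta .$$
In particular,
$$\Pr\{g^*-M_r>\Delta\}\le(1+\varepsilon)\Pr\{g^*-g(\hat x)>\Delta'\}+\delta. \tag{6}$$

**Remark 1** For $\Delta=0$, both sides of (6) concern the exact optimum. For fixed $\varepsilon$ and $\omega$, the choice $s=\lceil kL^3\rceil$ uses $O(kL^8)$ evaluations in $O(L^5)$ batches, however large $k$ is. Condition 1 also allows a fixed share of the draws to be given to any heuristic.

**Corollary 1** Under Assumption 1, let $T$ be the number of evaluations that the basic version with $s=1$ and $\Delta=0$ makes until it evaluates an optimal solution. Let $T'$ be the same quantity for any other sequential policy. Then
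$$E[T]\le C(\log N)^8\,E[T'].$$

*Proof.* Running the other policy for $k$ evaluations and then naming its best solution gives a $(k+1)$-step competitor. Apply (6) with $\varepsilon=1/2$ and $\delta=1/N$. For an integer $\Lambda\le C(\log N)^8$ and all $k\ge1$,
$$\Pr\{T>\Lambda k\}\le\tfrac32\Pr\{T'>k\}+1/N .$$
The basic version repeats no solution before time $T$, so $T\le N$. Hence
$$E[T]\le\Lambda\sum_{k=0}^N\Pr\{T>\Lambda k\}\le\Lambda\big(2+\tfrac32(E[T']-1)\big)\le2\Lambda E[T'].\qquad∎$$

### 4.2 Proof of Theorem 1

Set $\theta=(\varepsilon/100)^2$, $\tau=\theta\delta/N^2$ and $\gamma=\omega\theta$, and define $a$ and $\eta$ by (3). Put
$$\ell=\Big\lceil\frac{3kL}{s\eta\gamma^2}\Big\rceil,\qquad J=1+\Big\lceil\frac{\log(32a^2/\tau^2)}{\eta\theta}\Big\rceil,\qquad H=\Big\lceil\frac{4L^2}{\theta}\Big\rceil .$$
A *block* consists of $\ell$ consecutive iterations, and a *window* consists of $J$ consecutive blocks. We have $L\ge2$ and $1\le a^2=O(L)$. It follows that
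$$\eta^{-1}=O(L^2/\varepsilon^4),\qquad J=O(L^3/\varepsilon^6),\qquad H=O(L^2/\varepsilon^2).$$
For large enough $C$, we thus have $r\ge HJ\ell$ and $\Delta'\le\sqrt{2\eta}\,\Delta$.

Let $z_i=E[Z_i]=\Pr\{g^*>M_i+\Delta\}$, which is nonincreasing in $i$. If $z_r\le\delta$ there is nothing to prove. We assume from now on that $z_i>\delta$ for all $i\le r$.

**Part 1: a window in which the weights hardly change.** We use an entropy of the optimum as a potential, in the spirit of Russo and Van Roy (2016). Let $\psi(p)=p(2-\log p)$ and
$$\Psi_i=E\Big[\sum_x\psi(\beta_i(x))\Big].$$
By concavity,
$$z_i\le\Psi_i\le z_i\big(2+\log(N/z_i)\big)\le2Lz_i .$$
For $p\in(0,1]$ and $p'\in[0,1]$,
$$\psi(p)-\psi(p')=(1-\log p)(p-p')+\big(p'\log(p'/p)-p'+p\big).$$
The last bracket is at least $(\sqrt p-\sqrt{p'})^2$, because $\log t\ge 2(1-t^{-1/2})$.

Each $\beta_i(x)$ is a nonnegative supermartingale in $i$, since $M_i$ is nondecreasing. As $1-\log p\ge1$, it follows for $t\le i$ that
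$$\Psi_t-\Psi_i\ge(z_t-z_i)+E\Big[\sum_x\big(\sqrt{\beta_t(x)}-\sqrt{\beta_i(x)}\big)^2\Big]. \tag{7}$$

Suppose that in each of the first $H$ windows $\Psi$ fell by more than $\theta z_t$, where $t$ is the start of the window. Then
$$\Psi_r\le2L\Big(1-\frac{\theta}{2L}\Big)^H\le2Le^{-2L}\le\delta,$$
which contradicts $z_r>\delta$. So we can fix a window in which the fall is at most $\theta z_t$.

Let $t_0<\dots<t_J$ be its block boundaries, so that block $j$ uses $q_i$ for $t_j\le i<t_{j+1}$. For the rest of the proof, write
$$\beta=\beta_{t_0},\qquad Z=Z_{t_0},\qquad z=z_{t_0},\qquad h_i=\sum_x\big(\sqrt{\beta(x)}-\sqrt{\beta_i(x)}\big)^2 .$$
By (7), for $t_0\le i\le t_J$,
$$E[h_i]\le\theta z,\qquad z_i\ge(1-\theta)z. \tag{8}$$
For every set $D$, random or not, the inequality $(p+p')^2\le2p^2+2p'^2$ gives
$$\beta(D)\le2\beta_i(D)+2h_i,\qquad\beta_i(D)\le2\beta(D)+2h_i. \tag{9}$$

Let $\mu_j$ and $\sigma_j^2$ be the posterior mean and variance at time $t_j$. Let $\mathcal E_j$ be the event that $|g(x)-\mu_j(x)|\le a\sigma_j(x)$ for all $x$. Then $\Pr\{\mathcal E_j^c\}\le2N\tau\le\theta z$.

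**Part 2: sets that are seldom hit have little weight.** For a subspace $A'$, put
$$D_j(A')=\{x:(1-\eta)\sigma_{j+1}^2(x)>v(x\mid S_{t_j},A')\}.$$
Let $A$ be the competitor's subspace. We claim that
$$E[\beta(D)]\le22\theta z \tag{10}$$
in each of the following cases:

i. $D=D_j(A)$ with $0\le j<J$;

ii. $D=D_0(\operatorname{span}\{u_y\})$, where $y$ is any random solution;

iii. $D=Q$, where $Q=\{x:g(x)>M_{t_1}\}$.

We apply Lemma 2 to the $b=\ell s$ draws of block $j$, with $j=0$ in cases ii and iii. Let $\mathcal G$ be generated by $\xi$, the competitor's seed and $\mathcal F_{t_j}$. Then $A$ and $Z$ are $\mathcal G$-measurable. The draws use fresh random numbers, so their conditional laws are still the $q_i$.

In case i, let $\mathcal D$ consist of the sets $D(B)$ of Proposition 3, with $S=S_{t_j}$ and $|B|\le2k/(\eta\gamma)$. In case ii, take the union of these families over the $N$ possible subspaces. In case iii, take the $N$ sets $\{x:g(x)>g(y)\}$, $y\in\Theta$. The set $Q$ is one of them and contains no draw of block 0.

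In every case $\log|\mathcal D|\le3kL/(\eta\gamma)\le\gamma b$. In cases i and ii, Proposition 3 supplies the required member of $\mathcal D$. Lemma 2 and Condition 1 therefore give
$$E\Big[\frac1\ell\sum_{t_j\le i<t_{j+1}}\pi_i(D)\ \Big|\ \mathcal G\Big]\le4\theta .$$
By (9) we have $Z_i\le2Z+2h_i$, and so
$$\beta(D)\le2Z_i\pi_i(D)+2h_i\le4Z\pi_i(D)+6h_i .$$
Averaging over the block and using (8) proves (10).

**Part 3: few variances collapse.** Let
$$K=\{x:\sigma_1^2(x)>32a^2\tau^{-2}\sigma_J^2(x)\}.$$
To bound its weight, define the nonempty set of plausible maximizers
$$P=\{x:\mu_J(x)+a\sigma_J(x)\ge\mu_J(x')-a\sigma_J(x')\ \text{ for all }x'\}.$$
On $\mathcal E_J$ we have $x^*\in P$. Hence $E[\beta_{t_J}(P^c)]\le\theta z$, and (9) gives $E[\beta(P^c)]\le4\theta z$.

Let $\mathcal E'$ be the event that $|g(x)-g(x')|\ge\tau\|u_x-u_{x'}\|$ for all $x,x'$. The standard normal density is less than $1/2$, so $\Pr\{\mathcal E'^c\}\le N^2\tau\le\theta z$.

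Let $y$ minimize $\sigma_J$ over $P$. On $\mathcal E_J\cap\mathcal E'$, every $x\in P$ satisfies
$$\tau\|u_x-u_y\|\le|g(x)-g(y)|\le2a\big(\sigma_J(x)+\sigma_J(y)\big)\le4a\sigma_J(x).$$
If $x$ also lies in $K$, then
$$(1-\eta)\sigma_1^2(x)>16a^2\tau^{-2}\sigma_J^2(x)\ge\|u_x-u_y\|^2\ge v(x\mid S_{t_0},\operatorname{span}\{u_y\}).$$
On this event, therefore, $K\subseteq P^c\cup D_0(\operatorname{span}\{u_y\})$. Using (10), and $\beta(K)\le1$ off the event, we obtain
$$E[\beta(K)]\le(4+22+2)\theta z=28\theta z. \tag{11}$$

**Part 4: a time at which the competitor learns little.** For $1\le j<J$, let
$$G_j=\{x:\sigma_{j+1}^2(x)<(1-\eta)\sigma_j^2(x)\}.$$
A solution outside $K$ belongs to at most $\eta^{-1}\log(32a^2/\tau^2)\le\theta(J-1)$ of these sets. So there is a fixed $j\ge1$ with $E[\beta(G_j\setminus K)]\le\theta z$. For this $j$, (11) gives $E[\beta(G_j)]\le29\theta z$.

Let $I$ and $\Theta^\circ$ be the sets of Proposition 2 at time $t_j$. If $x\in I\setminus D_j(A)$, then
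$$(1-\eta)\sigma_{j+1}^2(x)\le v(x\mid S_{t_j},A)<(1-\eta)^2\sigma_j^2(x),$$
so $x\in G_j$. Hence $E[\beta(I)]\le51\theta z$, and by (9),
$$E[\beta_{t_j}(I)]\le104\theta z. \tag{12}$$

Next we split $\Theta^\circ$ into two parts. Consider first the solutions with $\mu_j(x)+a\sigma_j(x)\le M_{t_j}+\Delta$. None of them exceeds $M_{t_j}+\Delta$ on $\mathcal E_j$, so their expected $\beta_{t_j}$-weight is at most $\theta z$. On $\mathcal E_j$, every other $x\in\Theta^\circ$ satisfies
$$g(x)>M_{t_j}+\Delta-2a\sigma_j(x)\ge M_{t_1},$$
so it lies in $Q$. By (9) and (10), $E[\beta_{t_j}(Q)]\le46\theta z$. Adding $\Pr\{\mathcal E_j^c\}$ once more gives
$$E[\beta_{t_j}(\Theta^\circ)]\le48\theta z. \tag{13}$$

**Part 5: conclusion.** Let
$$p=\Pr\{g^*>M_{t_j}+\Delta,\ g(\hat x)\ge g^*-\Delta'\},\qquad p_0=\Pr\{g^*-g(\hat x)>\Delta'\}.$$
Apply Proposition 2 conditionally on $\mathcal F_{t_j}$ with $\lambda=\varepsilon/8$, and take expectations. By (12), (13), $z_{t_j}\le z$ and $4N\tau\le2\theta z$,
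$$p\le\frac{\varepsilon z}{8}+\frac{8}{\varepsilon}\cdot156\,\theta z\le\frac{\varepsilon z}{4}.$$
By (8), $z\le2z_{t_j}\le2(p+p_0)$. Thus $p\le\varepsilon(p+p_0)/2$, which implies $p\le\varepsilon p_0$. Since $M_r\ge M_{t_j}$, the theorem follows. ∎

### 4.3 Algorithm for Deterministic Continuous Problems

Now let $g$ be a Gaussian process with known law and continuous paths on a compact metric space $\mathcal X$, evaluated without noise. Choose a grid $\Theta\subseteq\mathcal X$ of $N\ge2$ points and a measurable rounding map $x\mapsto[x]\in\Theta$. Let
$$\kappa=E\Big[\sup_{x\in\mathcal X}|g(x)-g([x])|\Big]$$
be the discretization error, and let $\bar\sigma>0$ be the largest prior standard deviation on $\Theta$. A finite problem is the special case $\mathcal X=\Theta$, with $\kappa=0$.

Fix $\delta\in(0,1/2]$. Put $\bar m=\lceil\log_2(N/\delta^2)\rceil$ and $\Delta_m=2^m\delta\bar\sigma$ for $0\le m\le\bar m$. We run the search on $\Theta$, taking $q_i$ to be the average of the distributions (2) over these tolerances. A term with $Z=0$ is replaced by any distribution.

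**Theorem 2** Let $L=\log(N/\delta)$ and $r\ge CL^5(1+kL^5/s)$. For every policy that makes $k\ge1$ observations as in Section 2.1 and then names a point $\hat x\in\mathcal X$,
$$E\Big[\max_{\mathcal X}g-M_r\Big]\le CL\Big(E\Big[\max_{\mathcal X}g-g(\hat x)\Big]+\kappa\Big)+7\delta\bar\sigma .$$

*Proof.* Let $g^*=\max_\Theta g$, $R=g^*-M_r$ and $R'=g^*-g([\hat x])$. Observing $g([\hat x])$ turns the policy into a $(k+1)$-step competitor. Condition 1 holds for every tolerance $\Delta_m$ with $\omega=1/(\bar m+1)$, and $\bar m=O(L)$. Applying (6) with $\varepsilon=1/2$, and with $2^{-\bar m}$ in place of $\delta$, gives
$$\Pr\{R>\Delta_m\}\le\tfrac32\Pr\{CLR'>\Delta_m\}+2^{-\bar m}.$$
We also have
$$R\le\Delta_0+\sum_{m=0}^{\bar m}\Delta_m\mathbf 1\{R>\Delta_m\}+\frac{R^2}{2\Delta_{\bar m}} .$$

The first draw is distributed as the maximizer of an independent copy $\tilde g$ of $g$ on $\Theta$. We may therefore couple them so that $R\le2\max_\Theta|g-\tilde g|$, which gives $E[R^2]\le8N\bar\sigma^2$. Moreover, $\Delta_{\bar m}\ge N\bar\sigma/\delta$, and $\sum_m\Delta_m\mathbf 1\{t>\Delta_m\}\le2t$ for $t\ge0$. Taking expectations yields
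$$E[R]\le3CL\,E[R']+7\delta\bar\sigma .$$
Finally, $E[\max_{\mathcal X}g-g^*]\le\kappa$ and $E[R']\le E[\max_{\mathcal X}g-g(\hat x)]+\kappa$. ∎

**Remark 2** For a Hölder continuous mean and covariance on a cube, $\kappa$ decreases as a power of the mesh size. The overhead in Theorem 2 is then polylogarithmic in the desired accuracy.

## 5 EXAMPLES

The first two examples show that familiar rules have no guarantee like Theorem 1. The last two show that its Gaussian and noise-free assumptions are needed.

**Example 1 (the original GPS distribution).** Let all values be independent. One special solution has law $\mathcal N(N,1)$, and the others have law $\mathcal N(0,1)$. A single evaluation finds the optimum with probability tending to one.

Now sample in proportion to $\Pr\{g(x)>M\}$, with any batch size, for $n\le\sqrt N/3$ draws. With probability at least $1-n/\sqrt N$, every ordinary value $y$ observed has $\bar\Phi(y)\ge N^{-1/2}$. While this holds and the special solution is unevaluated, at least $N/2$ solutions have weight at least $N^{-1/2}$. Each draw then picks the special solution with probability at most $2/\sqrt N$. So it is evaluated within $n$ draws with probability at most $3n/\sqrt N$.

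**Example 2 (index rules).** For $x\in\{-1,1\}^d$, let
$$g(x)=\sqrt{(1-\rho^2)/d}\ \langle\zeta,x\rangle+\rho\,\zeta'_x,$$
where the coordinates of $\zeta$ and the variables $\zeta'_x$ are independent standard normals. Add $\lfloor e^{d/4}\rfloor$ independent decoys with law $\mathcal N(1,1)$. Let $\rho>0$ tend to zero fast enough as $d\to\infty$.

In probability, the maximum over the cube is $(1+o(1))\sqrt{2d/\pi}$, while the best decoy is $(1+o(1))\sqrt{d/2}$, which is smaller. Evaluating one vertex and its $d$ neighbors reveals the signs of $\zeta$. Thus $d+2$ evaluations find the optimum with probability tending to one.

Consider a rule that always evaluates an unevaluated solution with the largest index. Suppose that the index depends on the solution only through its posterior mean and variance, and is strictly increasing in the mean. This covers probability of improvement, expected improvement and upper confidence bounds. Started from a decoy, such a rule evaluates all the decoys before any vertex. For large $d$ this takes more than $N^{1/3}$ evaluations.

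**Example 3 (a non-Gaussian prior).** Let $x^*$ be uniform on $\{1,\dots,N-1\}$. Put $g(x^*)=1$, $g(N)=-x^*$, and $g=0$ elsewhere. Two evaluations find the optimum. The basic version never evaluates solution $N$ and needs $N/2$ evaluations on average.

**Example 4 (noisy observations).** Let $g(1)$ and $g(2)$ be independent with law $\mathcal N(0,\rho^2)$, and let $g(3)=\rho^{-2}(g(1)-g(2))-\rho^{-3}$. Suppose that every observation carries independent standard normal noise, and let $\rho\to0$. One observation of solution 3 identifies the optimum with probability tending to one.

Thompson sampling picks solution 3 with probability $\Pr\{x^*=3\}$ at each step, which is smaller than any power of $\rho$. With $o(\rho^{-2})$ observations of the other two solutions, the probability of identifying the better one tends to $1/2$. A counterpart of Theorem 1 for noisy simulation would therefore need a rule that deliberately simulates solutions known to be inferior.

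## REFERENCES

- Adler, R. J., J. H. Blanchet, and J. Liu. 2012. "Efficient Monte Carlo for high excursions of Gaussian random fields". *Annals of Applied Probability* 22: 1167-1214.
- Binev, P., A. Cohen, W. Dahmen, R. DeVore, G. Petrova, and P. Wojtaszczyk. 2011. "Convergence rates for greedy algorithms in reduced basis methods". *SIAM Journal on Mathematical Analysis* 43: 1457-1472.
- Bull, A. D. 2011. "Convergence rates of efficient global optimization algorithms". *Journal of Machine Learning Research* 12: 2879-2904.
- Chawla, S., E. Gergatsouli, J. McMahan, and C. Tzamos. 2023. "Approximating Pandora's box with correlations". In *Proceedings of APPROX/RANDOM*.
- Chierichetti, F., S. Gollapudi, R. Kumar, S. Lattanzi, R. Panigrahy, and D. P. Woodruff. 2017. "Algorithms for $\ell_p$ low-rank approximation". In *Proceedings of the International Conference on Machine Learning*.
- Floyd, S., and M. Warmuth. 1995. "Sample compression, learnability, and the Vapnik-Chervonenkis dimension". *Machine Learning* 21: 269-304.
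- Frazier, P., W. Powell, and S. Dayanik. 2009. "The knowledge-gradient policy for correlated normal beliefs". *INFORMS Journal on Computing* 21: 599-613.
- Golovin, D., and A. Krause. 2011. "Adaptive submodularity: Theory and applications in active learning and stochastic optimization". *Journal of Artificial Intelligence Research* 42: 427-486.
- Grill, J.-B., M. Valko, and R. Munos. 2018. "Optimistic optimization of a Brownian". In *Advances in Neural Information Processing Systems* 31.
- Guha, S., and K. Munagala. 2014. "Stochastic regret minimization via Thompson sampling". In *Proceedings of the Conference on Learning Theory*.
- Kandasamy, K., A. Krishnamurthy, J. Schneider, and B. Póczos. 2018. "Parallelised Bayesian optimisation via Thompson sampling". In *Proceedings of AISTATS*.
- Karp, R. M., M. Luby, and N. Madras. 1989. "Monte-Carlo approximation algorithms for enumeration problems". *Journal of Algorithms* 10: 429-448.
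- Nazarov, F. 2003. "On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure". In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807: 169-187.
- O'Donnell, R., M. Saks, O. Schramm, and R. A. Servedio. 2005. "Every decision tree has an influential variable". In *Proceedings of the IEEE Symposium on Foundations of Computer Science*.
- Russo, D. 2020. "Simple Bayesian algorithms for best-arm identification". *Operations Research* 68: 1625-1647.
- Russo, D., and B. Van Roy. 2016. "An information-theoretic analysis of Thompson sampling". *Journal of Machine Learning Research* 17(68): 1-30.
- Srinivas, N., A. Krause, S. Kakade, and M. Seeger. 2010. "Gaussian process optimization in the bandit setting: No regret and experimental design". In *Proceedings of the International Conference on Machine Learning*.
- Sun, L., L. J. Hong, and Z. Hu. 2011. "Optimization via simulation using Gaussian process-based search". In *Proceedings of the 2011 Winter Simulation Conference*.
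- Sun, L., L. J. Hong, and Z. Hu. 2014. "Balancing exploitation and exploration in discrete optimization via simulation through a Gaussian process-based search". *Operations Research* 62: 1416-1438.
- Takeno, S., and S. Iwazaki. 2026. "On regret bounds of Thompson sampling for Bayesian optimization". arXiv:2603.09276.
- Thompson, W. R. 1933. "On the likelihood that one unknown probability exceeds another in view of the evidence of two samples". *Biometrika* 25: 285-294.
- Wang, H., Y. Zheng, S. Wang, and S. H. Ng. 2026. "Convergence rates of Gaussian process Thompson sampling for efficient global optimization". arXiv:2610.19925.
- Wang, X., L. J. Hong, Z. Jiang, and H. Shen. 2025. "Gaussian process-based random search for continuous optimization via simulation". *Operations Research* 73: 385-407.
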